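# The collapse of the boundary in the Ising model on random surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ferromagnetic Ising model on the faces of a random planar triangulation, in a finite magnetic field and at the critical cosmological constant, with a boundary of $\ell$ equal spins. Zinn-Justin found a line in the phase diagram across which the singularity of the disk amplitude changes, and suggested that the boundary collapses beyond it. We describe the geometry, for the graph distance, at every point except the Ising critical point. Beyond the line, the whole surface rescaled by $\ell^{1/2}$ converges to the Brownian tree. On the line it converges to the stable tree of index $3/2$, with a normalization of order $\ell^{1/3}\log\ell$. At the remaining points the boundary rescaled by $\ell^{1/2}$ is tight, and its subsequential limits are simple closed curves. The Hausdorff dimension of the limiting boundary is $2$ on both sides of the line and $3$ on it.

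## 1. Introduction

Ising spins on a random surface are described by the planar limit of the two-matrix model [2]

$$\int dA\,dB\;\exp N\,\mathrm{tr}\Big[-\frac\gamma2(A^2+B^2)+\frac\alpha3A^3+\frac\beta3B^3+AB\Big],\tag{1.1}$$

which is the case $Q=1$ of the dilute Potts model of [1]. We always assume $\gamma>1$ and $\alpha,\beta>0$. The model is then ferromagnetic, and the magnetic field, measured by $\rho=\alpha/\beta$, is finite.

We use (1.1) only as a device for counting. A *surface* of perimeter $\ell$ is a planar map with an outer face of degree $\ell$, rooted at a corner of that face, whose other faces are triangles. Loops and multiple edges are allowed, and the boundary may touch itself. Every face, including the outer one, has a spin $A$ or $B$. A triangle has weight $\alpha$ or $\beta$ according to its spin. An edge has weight $\gamma/(\gamma^2-1)$ if the spins on its two sides agree, and $1/(\gamma^2-1)$ otherwise. Let $Z_\ell$ and $W_\ell$ be the total weights for outer spin $A$ and $B$, with $Z_0=W_0=1$. The resolvents are

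$$\omega_A(a)=\sum_{\ell\ge0}Z_\ell\,a^{-\ell-1},\qquad \omega_B(b)=\sum_{k\ge0}W_k\,b^{-k-1}.\tag{1.2}$$

For given $\gamma$ and $\rho$, we shall see that there is a largest pair $(\alpha,\beta)$ for which both series converge near infinity. These pairs form the *continuum limit surface*, with coordinates $(\gamma,\rho)$. At such a point, let $D_\ell$ be a surface of perimeter $\ell$ and outer spin $A$, chosen with probability proportional to its weight. We equip its vertex set with the graph distance $d$, and the set $\partial D_\ell$ of boundary vertices with the restriction of $d$.

Zinn-Justin [1] observed that the singularity of $\omega_A$ changes along a line $\mathsf{CT}$ of this surface, although the bulk theory remains pure gravity. The line joins the point $\mathsf C$, where $\rho=0$ and $\gamma_{\mathsf C}^2=1+2\sqrt3$, to the Ising critical point $\mathsf T$, where $\rho=1$ and $\gamma_{\mathsf T}=1+2\sqrt7$. He proposed that at low temperature a boundary opposed to the field folds onto itself, and that its Hausdorff dimension changes as a result. Our purpose is to find out what the surface looks like.

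The line can be written as follows. For $0<p<2$, let $\xi$ be the positive root of

$$3+2\xi+p(\xi^2+2\xi-6)=\sqrt{17+8p+4\xi}.\tag{1.3}$$

Call $Y$ the common value of the two sides, and set

$$X=1+p+p\xi,\qquad \gamma=\sqrt{XY},\qquad \rho_*(\gamma)=\frac p2\,(Y/X)^{3/2}.\tag{1.4}$$

This defines $\rho_*$ on $(\gamma_{\mathsf C},\gamma_{\mathsf T})$. We put $\rho_*=0$ for $\gamma\le\gamma_{\mathsf C}$ and $\rho_*=1$ for $\gamma\ge\gamma_{\mathsf T}$.

**Theorem.** *Fix a point $(\gamma,\rho)\neq\mathsf T$ of the continuum limit surface, with $\gamma>1$ and $0<\rho<\infty$. The following statements hold as $\ell\to\infty$, in law for the Gromov–Hausdorff topology.*

*(i) If $\rho<\rho_*(\gamma)$, there is $c>0$ such that $(D_\ell,\,c\,\ell^{-1/2}d)$ converges to the Brownian continuum random tree, and so does the boundary.*

*(ii) If $\rho=\rho_*(\gamma)$ and $\gamma_{\mathsf C}<\gamma<\gamma_{\mathsf T}$, there are constants $c,C>0$ and deterministic numbers $\lambda_\ell$ with*

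$$c\,\ell^{1/3}\log\ell\le\lambda_\ell\le C\,\ell^{1/3}\log\ell$$

*such that $(D_\ell,\,d/\lambda_\ell)$ converges to the stable tree of index $3/2$, and so does the boundary.*

*(iii) If $\rho>\rho_*(\gamma)$, or if $\rho=1$ and $\gamma>\gamma_{\mathsf T}$, the spaces $(\partial D_\ell,\,\ell^{-1/2}d)$ are tight. Every subsequential limit is almost surely homeomorphic to a circle and has Hausdorff dimension $2$.*

The trees in (i) and (ii) have Hausdorff dimensions $2$ and $3$ [6]. The collapse therefore does occur, and it takes the whole surface with it. For the geodesic distance, however, the two phases differ in topology and not in the dimension of the boundary.

The logarithm has a simple origin. On $\mathsf{CT}$ the boundary is a tree of loops, of height $\ell^{1/3}$. Along a branch, loops of length $k$ occur with frequency $k^{-3/2}$, and crossing one through the bulk costs $k^{1/2}$. All scales thus contribute equally.

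Earlier probabilistic work on Ising triangulations, such as [7, 8], concerns local limits and the sizes and shapes of interfaces in zero field. For percolation, Curien and Kortchemski [9] showed that cluster boundaries become circles, stable looptrees or Brownian trees; see also [10]. Their distance is measured along the boundary and does not see the bulk. Tree limits for the geodesic distance are known for uniform quadrangulations with a long boundary [11].

The closest result is that of Fleurat and Salvy [12] on maps with a weight per block, where the Brownian and $3/2$-stable trees also appear. Their blocks are small enough that there is no logarithm. The opposite regime, in which the largest blocks dominate, is treated in [13]. The line $\mathsf{CT}$ lies at the border between the two. Our main task is to estimate distances up to constant factors in the presence of Ising spins.

In section 2 we integrate out one matrix while keeping track of distances. Section 3 extracts from the classical exact solution the phase diagram sketched in [1]. Section 4 proves (iii). Section 5 analyzes collapsed surfaces, and section 6 proves (i) and (ii).

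Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on the couplings. "With high probability" means with probability tending to $1$.

## 2. The external field problem

In this section we assume only that the series (1.2) converge near infinity. We use a form of the gasket decomposition of loop models [14].

The matrix of edge weights is the inverse of $\left(\begin{smallmatrix}\gamma&-1\\-1&\gamma\end{smallmatrix}\right)$. Expanding it in $1/\gamma$ replaces each edge by a pile of one or more two-sided faces, called *strips*. Each strip has weight $1/\gamma$. Their spins alternate, and the extreme strips have the spins of the adjacent faces. This adds no vertex and changes no distance.

A *cluster* is a maximal union of $A$-triangles and $A$-strips connected through their sides. The outer face is never part of a cluster. Glued along these sides only, a cluster is a planar surface with an outer boundary and some holes. We count an inner vertex as a hole of perimeter $0$. Each hole is filled by an arbitrary surface with outer spin $B$. Such a surface, of given perimeter and chosen proportionally to its weight, is called a *$B$-disk*.

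Let $\kappa_n$ be the total weight of filled clusters with $n$ outer sides, one of them marked, and put $K(x)=\sum_{n\ge1}\kappa_nx^{n-1}$. All $\kappa_n$ are positive. Removing the marked strip, and the triangle behind it if there is one, gives

$$\gamma K=x+\alpha\,(K^2+LK),\qquad L\,x^{n}=\sum_{k=0}^{n-1}W_k\,x^{n-1-k}.\tag{2.1}$$

This is the equation of Brézin–Gross type [18] for $A$ in the external field $B$.

In a $B$-disk, replace each outermost filled cluster by a single face, and shrink the remaining $B$-strips to edges. The result is a planar map $G$, the *gasket*. It has weight $1/\gamma$ per edge and weight $q_n=\kappa_n+\beta\,\mathbf 1_{n=3}$ per inner face of degree $n$. It contains the boundary, and its graph distance satisfies $d_G\ge d$.

We need three known facts on such maps. In stating them we give every vertex other than a distinguished one, the *origin*, an extra weight $w\le1$. By [15], there are nondecreasing sequences $(R_n)_{n\ge1}$ and $(S_n)_{n\ge0}$ of series with nonnegative coefficients in the weights, with the following properties. Let $J$ be the symmetric tridiagonal matrix with $J_{nn}=S_n$ and $J_{n-1,n}=\sqrt{R_n}$.

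**(F1)** Take the root vertex as origin. The maps whose successive boundary corners are at distances $h_0=0,h_1,\dots,h_k=0$ from it have total weight $\prod_iJ_{h_{i-1}h_i}$. More generally, sum this product over the paths from $h$ to $h$ that stay at or above $h$. The sum counts maps with an origin at distance at most $h$ from the boundary, rooted at a corner closest to the origin.

**(F2)** One has

$$\gamma R_n=w+\sqrt{R_n}\sum_mq_m\,(J^{m-1})_{n-1,n},\qquad \gamma S_n=\sum_mq_m\,(J^{m-1})_{nn}.$$

**(F3)** Take $w=1$. Let $R,S$ be the limits of the two sequences and $x(z)=S+\sqrt R\,(z+z^{-1})$. Maps of perimeter $k$ with a marked vertex have weight $[z^0]x^k$. Maps with a marked corner in an inner face of degree $n$ have weight $q_n\sum_{h\ge1}h\,[z^h]x^k\,[z^h]x^n$. The latter is the universal cylinder amplitude [3, Ch. 3].

We take $w=1$ unless otherwise stated. By (F1), the $W_k$ are the moments of the spectral measure $\nu$ of $J$. Since $W_k\le C^k$, the matrix $J$ is bounded. The top of its spectrum is $b_2=S+2\sqrt R$, and the bottom satisfies $b_1\ge-2\sqrt R$. As $S>0$, we have $|b_1|<b_2$. By (F3), the number $|G|$ of vertices of the gasket of perimeter $k$ satisfies

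$$\mathbb E|G|\asymp (k+1)^{-1/2}\,b_2^k/W_k.\tag{2.2}$$

Finally, removing the root edge of $G$ gives

$$\gamma W_{k+1}=\sum_{i<k}W_iW_{k-1-i}+\sum_nq_nW_{k+n-1}.$$

Hence $K$ converges for $|x|<b_2$, and $\omega_B^2$ is the Stieltjes transform of $(\gamma x-\beta x^2-K(x))\,\nu(dx)$. Wherever $\omega_B$ has continuous boundary values and a nonzero jump, we obtain the saddle point equation

$$\omega_B(x+i0)+\omega_B(x-i0)=\gamma x-\beta x^2-K(x).\tag{2.3}$$

The same statements hold with $A$ and $B$ exchanged.

## 3. The continuum limit surface

The cubic equation for the resolvents in [1] has a well-known rational parametrization [3, Ch. 8]. Put

$$a(z)=rz+a_0+\frac{rv}z-\frac{\beta r^2}{z^2},\qquad b(z)=\frac rz+b_0+ruz-\alpha r^2z^2,$$

where $u=\gamma-2\alpha a_0$, $v=\gamma-2\beta b_0$ and

$$b_0=\gamma a_0-\alpha(a_0^2+2r^2v),\quad a_0=\gamma b_0-\beta(b_0^2+2r^2u),\quad r^2(uv-1)+2\alpha\beta r^4=1.\tag{3.1}$$

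Consider the power series solution in $\alpha,\beta$ that starts from $a_0=b_0=0$, $r=(\gamma^2-1)^{-1/2}$. It satisfies

$$\omega_A(a(z))=\gamma a-\alpha a^2-b\quad(z\to\infty),\qquad \omega_B(b(z))=\gamma b-\beta b^2-a\quad(z\to0).\tag{3.2}$$

Equations (3.1) say exactly that the right-hand sides are $1/a+O(z^{-2})$ and $1/b+O(z^2)$. Surfaces with a marked vertex, obtained by differentiating with respect to a vertex weight, have total weights

$$Z_\ell^\bullet=[z^0]\,a(z)^\ell,\qquad W_k^\bullet=[z^0]\,b(z)^k.\tag{3.3}$$

We must carry these formal identities up to the continuum limit surface.

Write $\hat\alpha=2\alpha r$ and $\hat\beta=2\beta r$. The zeros of $a'$ solve $z^3-vz+\hat\beta=0$. The inverses of the zeros of $b'$ solve $z^3-uz+\hat\alpha=0$. Call a real solution of (3.1) with $r>0$ *admissible* if the resolvents converge and satisfy (3.2), and if $a'$ has positive zeros $\tilde z_A,z_A$ and $b'$ has positive zeros $z_B,\tilde z_B$, counted with multiplicity, such that

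$$\tilde z_A\le z_B\le z_A\le\tilde z_B.\tag{3.4}$$

Call it *degenerate* if at least one of these inequalities is an equality. Given the couplings there is at most one admissible solution. Indeed $(a,b)$ is a birational parametrization of the curve defined by (3.2), and its poles and the normalization by $r$ fix $z$.

We say that $B$ is *regular* if $z_B<\tilde z_B$ and $a'(z_B)=0$. Likewise $A$ is regular if $\tilde z_A<z_A$ and $b'(z_A)=0$.

**Lemma 1.** *For an admissible solution, $b_2=b(z_B)$. Put $b_3=b(\tilde z_B)$ and $a_2=a(z_A)$.*

*(a) If $B$ is regular, then $\nu$ has a bounded density, of order $(b_2-x)^{3/2}$ near $b_2$. Moreover $W_k\asymp(k+1)^{-5/2}b_2^k$, and $q_nb_2^n$ decays exponentially.*

*(b) If $z_A<\tilde z_B$, then $b_2<b_3$ and $\kappa_n\asymp n^{-3/2}b_3^{-n}$. There is $x_0\in(b_2,b_3)$ with $2K(x_0)+\omega_B(x_0)<\gamma/\alpha$.*

*(c) If $z_B<z_A<\tilde z_B$, then near $a_2$ the function $\omega_A$ is analytic in $(a-a_2)^{1/2}$ with a nonzero linear term, and $Z_\ell\asymp\ell^{-3/2}a_2^\ell$. If $\tilde z_A=z_A<\tilde z_B$, then $\omega_A(a_2)-\omega_A(a)\sim c\,(a-a_2)^{2/3}$ and $Z_\ell\asymp\ell^{-5/3}a_2^\ell$.*

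*Proof.* The critical values of $b(z)$ are real. The inverse branch $z_1(b)$ that vanishes at infinity therefore extends to both half-planes. It extends along the real axis down to $b(z_B)$, and up to the value of $b$ at its negative critical point. Between these two values its boundary values are nonreal and analytic. So $\omega_B$ is bounded, and its jump is analytic and not identically zero. This interval is therefore $[b_1,b_2]$.

Let $z_3(b)$ be the inverse branch with values in $(\tilde z_B,\infty)$ for $b<b_3$. It is analytic off $[b_3,\infty)$. Let $z_2(b)$ be the remaining root. The sum $\sum_ia(z_i(b))$ is a polynomial in $b$. Its expansion at infinity, from (3.2), shows that it equals $\gamma b-\beta b^2+\gamma/\alpha$. Together with (2.3) this gives

$$K=\frac\gamma\alpha-a(z_3),\qquad 2K+\omega_B=\frac\gamma\alpha+a(z_2)-a(z_3).$$

In particular $K$ converges for $|x|<b_3$, and $b_3>b_2$ whenever $z_B<\tilde z_B$.

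All these functions are algebraic with a single dominant singularity, so their coefficients follow from their local expansions [19]. If $z_A<\tilde z_B$, then $a'(\tilde z_B)>0$. Thus $K$ has a square root singularity at $b_3$, and $a(z_2)<a(z_3)$ just below $b_3$. This proves (b). Part (c) follows from (3.2), since the orders of $a-a(z_A)$ and $b-b(z_A)$ at $z_A$ are $(2,1)$ in the first case and $(3,2)$ in the second.

For (a), we treat the symmetric statement for $A$. Here $a-a_2$ has a double zero at $z_A$, and $b'/a'$ is analytic there. The leading singular term of $\omega_A$ is of order exactly $(a-a_2)^{3/2}$ provided $(b'/a')'(z_A)\ne0$. This is clear if $z_A$ is a double zero of $b'$.

Otherwise let $z^\circ$ be the other positive zero of $b'$, and put $x=\tilde z_A/z_A<1$ and $y=z_A/z^\circ$. Factoring the two cubics gives

$$z_A\,\big(\log(b'/a')\big)'(z_A)=3-\psi(x)-\psi(y),\qquad \psi(x)=\frac3{(1-x)(2+x)}.$$

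If $y<1$ this is negative, because $\psi>3/2$ on $(0,1)$. If $y>1$, then $x\le1/y$ by (3.4). The expression is then positive, because

$$\psi(x)+\psi(y)\le\psi(1/y)+\psi(y)=\frac{3(y^2+3y+1)}{2y^2+5y+2}<3.\qquad\square$$

**Proposition 2.** *The continuum limit surface exists. At each of its points there is a degenerate admissible solution, and (3.3) holds. In the three cases of the Theorem one has, respectively,*

*(i) $\tilde z_A=z_B<z_A<\tilde z_B$;*

*(ii) $\tilde z_A=z_B=z_A<\tilde z_B$;*

*(iii) $A$ is regular.*

*Proof.* **Continuation.** Suppose that (3.4) is strict. Then $a'$ and $b'$ have no common zero, since their negative zeros have moduli larger than $z_A$ and smaller than $z_B$.

Let $(\delta a,\delta b)$ come from a vector in the kernel of the Jacobian of (3.1). The Laurent polynomial $a'\delta b-b'\delta a$ is $O(z^{-2})$ at infinity and $O(1)$ at $0$, so it vanishes. Hence $\delta a/a'=\delta b/b'$ is holomorphic on $\mathbb C^*$. It behaves as $z\,\delta r/r$ at infinity and as $-z\,\delta r/r$ at $0$, so it vanishes too. The Jacobian is therefore invertible.

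Fix $\gamma,\rho$ and increase $\alpha,\beta$ from $0$. Initially (3.4) is strict, the four points being close to $0,\gamma^{-1/2},\gamma^{1/2},\infty$. The solution stays analytic while (3.4) stays strict. The quantities $Z_\ell,W_k,Z_\ell^\bullet,W_k^\bullet$ are polynomials in it, so by Pringsheim's theorem their series converge and (3.2), (3.3) hold.

In particular $a_0=Z_1^\bullet$ and $b_0=W_1^\bullet$ are positive, so $0<u,v<\gamma$. This bounds $\hat\alpha$ and $\hat\beta$, since the cubics have real roots. Also $uv\ge z_A^2/z_B^2\ge1$. From $r^{-2}=uv-1+\hat\alpha\hat\beta/2$ we get a lower bound on $r$, hence upper bounds on $\alpha,\beta$. We also have $2\alpha\beta r^4\le1$. The continuation thus stops at finite couplings, where any limit point is a degenerate solution. Monotone convergence shows that it satisfies (3.2) and (3.3).

**A degenerate admissible solution lies on the continuum limit surface.** Either $A$ or $B$ is regular, or the four points coincide. In the last case $\omega_B$ is Lipschitz at $b_2$. So, up to symmetry, $W_k\lesssim k^{-2}b_2^k$, and (2.2) gives $\mathbb E|G|\gtrsim k^{3/2}$.

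Suppose the resolvents converged at $(t\alpha,t\beta)$ for some $t>1$. The number $n$ of triangles of a $B$-disk would satisfy $\mathbb E\,t^n\le C^k$, hence $\mathbb E\,n\lesssim k$. This is impossible, because the disk has $1+(n+k)/2$ vertices.

**Double degeneracies.** Fix $\gamma$. Let $F_B,F_0,F_A$ be the sets of $\rho$ for which the first, second and third inequality in (3.4) is an equality. They cover $(0,\infty)$, and $\rho\mapsto1/\rho$ exchanges $F_A$ and $F_B$.

These sets are closed. Along a convergent sequence of values of $\rho$ the couplings stay away from $0$, so the bounds above give a degenerate limiting solution. The quantities (3.3) stay bounded, so $Z_\ell$ and $W_k$ pass to the limit by uniform integrability. The limit is thus admissible, and it lies on the continuum limit surface.

The first two equations (3.1) read

$$\gamma^2-u^2-2\hat\alpha^2v=2\rho\,(\gamma-v),\qquad \gamma^2-v^2-2\hat\beta^2u=2\rho^{-1}(\gamma-u).\tag{3.5}$$

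On $F_B\cap F_0$, put $\sigma=z_A^2$, $\tau=z_B/\tilde z_B$ and $p=\tau(1+\tau)\in(0,2]$. Then

$$v=3\sigma,\qquad \hat\beta=2\sigma^{3/2},\qquad u=(1+p)/\sigma,\qquad \hat\alpha=p\,\sigma^{-3/2}.$$

With $X=\gamma\sigma$ and $Y=\gamma/\sigma$, equations (3.5) become (1.3) and (1.4), where $\xi>0$ because $u<\gamma$. The left side of (1.3) minus the right side increases with $\xi$. It is negative at $\xi=0$, nonnegative at $\xi=\sqrt7-1$, and decreasing in $p$ between these values. Hence $\xi$ is unique and increases with $p$. So $\gamma$ increases from $\gamma_{\mathsf C}$ to $\gamma_{\mathsf T}$ as $p$ goes from $0$ to $2$. It follows that $F_B\cap F_0$ is contained in $\{\rho_*\}$, and is empty unless $\gamma_{\mathsf C}<\gamma\le\gamma_{\mathsf T}$.

On $F_B\cap F_A$, put $\sigma=z_Az_B$ and $m=(z_A+z_B)^2/\sigma\ge4$, and define $X,Y$ as before. Equations (3.5) become $X^2-2Y=Y^2-2X=3(m-1)^2$. This forces $\sigma=1$, $\rho=1$ and $\gamma\ge\gamma_{\mathsf T}$.

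**Strong field.** Let $\rho\to0$. Then $\hat\alpha\to0$ and $u\to\gamma$, so $z_B\to\gamma^{-1/2}$ and $\tilde z_B\to\infty$. Small values of $\rho$ are therefore not in $F_A$. They satisfy $a'(z_B)=0$, that is, $\hat\beta=z_B(v-z_B^2)$. Eliminating $(\gamma-u)/\rho$ from (3.5), we find

$$v\to\gamma^{-1}+(\gamma-\gamma^{-1})/\sqrt3.$$

For $\gamma>\gamma_{\mathsf C}$ this limit exceeds $3/\gamma$. Since $v\le3z_A^2$, we get $z_B<z_A$. So $F_B$ contains all small $\rho$.

A boundary point of $F_B$ belongs to $F_0$ or $F_A$. For $\gamma<\gamma_{\mathsf T}$, symmetry gives $1\notin F_B$. For $\gamma\ge\gamma_{\mathsf T}$, large values of $\rho$ lie in $F_A$ and not in $F_B$. In all cases we conclude that $F_B=(0,\rho_*]$, which is empty for $\gamma\le\gamma_{\mathsf C}$. The three statements follow from the description of the intersections. $\square$

The series $\sum_\ell Z_\ell^\bullet a^{-\ell-1}$ equals $d\log z/da$, and there is a similar formula for $W^\bullet_k$. Write $|D_\ell|$ for the number of vertices. In cases (i) and (ii), Lemma 1 and the local expansions give

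$$W_k^\bullet\asymp(k+1)^{-1/2}b_2^k,\qquad \mathbb E|D_\ell|\asymp\begin{cases}\ell&\text{in case (i)},\\ \ell^{4/3}&\text{in case (ii)}.\end{cases}\tag{3.6}$$

## 4. The extended boundary

In this section $B$ is regular, and $G$ is the gasket of a $B$-disk of perimeter $k$. We number the boundary corners $0,\dots,k$, and identify each with its vertex.

**Lemma 3.** *For $1\le i\le k/2$, $h\ge1$ and every fixed $M$,*

$$\mathbb P\big(d_G(0,i)<h\big)\lesssim(h/\sqrt i)^5,\qquad \mathbb E\,d_G(0,i)^M\lesssim i^{M/2}.\tag{4.1}$$

*For every $\eta<1/2$, all moments of*

$$\max_{i\ne j}\ \frac{d_G(i,j)}{\sqrt k\,(|i-j|/k)^\eta}\tag{4.2}$$

*are bounded uniformly in $k$.*

*Proof.* Let $p_n$ be the orthonormal polynomials of $\nu$, and let $\Pi_h$ be the projection in $L^2(\nu)$ onto degrees less than $h$. Put $\phi_i(x)=(x/b_2)^i$. By (F1),

$$\mathbb P\big(d_G(0,i)=n\big)=\frac{b_2^k}{W_k}\,\langle\phi_i,p_n\rangle\,\langle\phi_{k-i},p_n\rangle.\tag{4.3}$$

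We claim that

$$\|\Pi_h\phi_i\|\lesssim h^{5/2}i^{-5/2},\qquad \|\phi_i-\Pi_h\phi_i\|\lesssim(\sqrt i/h)^M\,i^{-5/4}\quad(h\ge\sqrt i).\tag{4.4}$$

On a small interval $I$ ending at $b_2$, the measure $\nu$ is comparable to the Jacobi weight $(b_2-x)^{3/2}$. The orthonormal polynomials of this weight are $O(n^2)$. Hence $\sup_I|P|\lesssim h^{5/2}\|P\|$ when $\deg P<h$. Moreover $\int|\phi_i|\,d\nu\lesssim i^{-5/2}$, and $\phi_i$ is exponentially small outside $I$. This bounds $\langle P,\phi_i\rangle$ and gives the first inequality.

For the second, parametrize $[b_1,b_2]$ affinely by $\cos\theta$, with $\theta=0$ at $b_2$. Then $\nu(d\theta)\lesssim\theta^4d\theta$, and $|\partial_\theta^M\phi_i|\lesssim i^{M/2}e^{-ci\theta^2}$ on $[-\pi,\pi]$. Take an even Schwartz function $\chi$ whose Fourier transform is supported in $(-1,1)$ and equals $1$ near $0$. Convolving $\phi_i$ with $h\chi(h\theta)$ gives a polynomial in $x$ of degree less than $h$. By Taylor's formula it differs from $\phi_i$ by $O\big((\sqrt i/h)^M(1+i\theta^2)^{-2}\big)$. Integrating the square proves the claim.

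Now apply Cauchy–Schwarz to (4.3). Summing over $n<h$ gives the first bound in (4.1). Summing over $h\le n<2h$ gives $O((\sqrt i/h)^{M-5/2})$ for every $M$, hence the second bound. The law of $G$ is invariant under moving the root, so Kolmogorov's chaining argument gives (4.2). $\square$

The true distance can be smaller than $d_G$, because paths may cross the faces of $G$. We show that this gains only a constant factor. Sharper comparisons are known for uniform triangulations [16], but a first moment bound is enough here.

For later use we also allow shortcuts outside the disk. Independently of $G$, cut the boundary into intervals by a renewal process on $\{0,\dots,k\}$ conditioned to visit $k$. Assume that its step law has an exponential tail and gives positive mass to $1$. A *cell* is an inner face of $G$ or one of these intervals. Let $\tilde d$ be the graph distance in which any two vertices of a cell are adjacent.

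**Lemma 4.** *There is $C$ such that, for every boundary corner $x$ and every $m\ge1$,*

$$\mathbb P\big(\exists y:\ \tilde d(x,y)\le m,\ d_G(x,y)>Cm\big)\le e^{-m}.$$

*Proof.* Consider paths $x=v_0,F_1,v_1,\dots,F_m,v_m$ with distinct vertices and distinct cells, in which the corners of entry into and exit from each cell are specified. Let $N_m$ be the sum of $\exp(\lambda\sum_i|F_i|)$ over these paths, where $|F_i|$ is the degree or the length of the cell. A shortest path for $\tilde d$ is of this kind, and $d_G(v_0,v_m)\le\sum_i|F_i|$. By Markov's inequality it suffices to prove $\mathbb E N_m\le C_0^m$ for some $\lambda>0$.

Split $v_0,v_1,\dots,v_{m-1}$ in turn, each between the corner at which the path arrives and the corner from which it leaves. At every stage we have a collection of planar maps. The current vertex has not yet been split, and the arrival corner lies on the outer face of one of the maps, say of perimeter $k'$. There are two kinds of step.

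* If the next cell is an inner face of degree $n$, the splitting merges it with the outer face. We record $n$ and the exit corner. The total weight $W_{k'}$ is replaced by $q_nW_{k'+n}\le Cq_nb_2^nW_{k'}$.
* If the next cell is an interval, both corners lie on the outer face. The map falls into two pieces, of perimeters $k''$ and $k'-k''$. We record $k''$, the interval and the exit corner. Here $\sum_{k''}W_{k''}W_{k'-k''}\le CW_{k'}$.

The records and the final collection of maps determine $G$ and the path. In a step of the second kind, $k''$ and the earlier records determine the entry position on the original boundary. There are thus $O(j^2)$ choices for an interval of length $j$ and its exit corner.

The renewal masses are bounded below. So prescribed distinct intervals of lengths $j_1,j_2,\dots$ all occur with probability at most $\prod_iC\theta^{j_i}$, for some $\theta<1$. Each step therefore multiplies our bound on $\mathbb E N_m$ by at most

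$$C\sum_nn\,q_nb_2^n\,e^{\lambda n}+C\sum_jj^2\theta^je^{\lambda j}.$$

By Lemma 1(a), this is finite for small $\lambda$. $\square$

**Proof of the Theorem in case (iii).** By Proposition 2 and symmetry, it suffices to treat a $B$-disk with $B$ regular. Use Lemma 4 with intervals of length $1$. Then $\tilde d\le d\le d_G$ on $G$. A union bound over $x$ and $m\ge2\log k$ shows that, with high probability, $d_G\le C(d+\log k)$ on the whole boundary.

By (4.2), the functions $k^{-1/2}d(\lfloor ks\rfloor,\lfloor kt\rfloor)$ on the circle $\mathbb R/\mathbb Z$ are tight for uniform convergence. Any limit $\delta$ is a pseudometric that is Hölder of every exponent $\eta<1/2$. The corresponding Gromov–Hausdorff limit is the quotient of the circle by $\{\delta=0\}$, so its dimension is at most $2$.

By (4.1),

$$\mathbb P\big(\delta(s,t)<\varepsilon\big)\lesssim\varepsilon^5\,|s-t|^{-5/2},$$

where $|s-t|$ is the distance on the circle. Hence $\mathbb E\iint\delta^{-p}\,ds\,dt<\infty$ for $p<2$, and Frostman's lemma shows that the dimension is $2$.

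Finally, suppose that $\delta(s,t)=0$ with $|s-t|>\varepsilon$, and fix $\eta\in(2/5,1/2)$. For all large $n$, two points of the grid of mesh $1/n$, more than $\varepsilon/2$ apart, satisfy $\delta<n^{-\eta}$. For given $n$ this has probability $O(n^{2-5\eta})$, which tends to $0$. So no two points are identified, and the limit is a circle. $\square$

## 5. The collapsed surface

From now on we are in case (i) or (ii). Thus $B$ is regular and Lemma 1(b) applies. Put $s=1/a_2$. Let $\mathbb P$ be the law on surfaces of outer spin $A$ and arbitrary perimeter $\ell$ in which the weight is multiplied by $s^\ell$. It is well defined by Lemma 1(c). We recover $D_\ell$ by conditioning on an event of probability at least $c\,\ell^{-5/3}$.

### Regions and clusters

Consider the filled clusters adjacent to the outer face. Around such a cluster, the sides lying on the boundary of the surface are separated by *stretches* of $j\ge0$ other sides. The complement of these clusters consists of *regions*. Each region is a $B$-disk whose perimeter is the total length of the adjacent stretches, and it is a single vertex if that length is zero.

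Clusters and regions are the nodes of a plane tree whose $\ell$ edges are the stretches. We label each edge by its length, and root the tree at the region containing the root corner. The weight of a labelled tree is

$$s^\ell\prod_{\text{regions}}W_k\prod_{\text{clusters}}\kappa_n,\tag{5.1}$$

where $k$ and $n$ are the perimeters. The label of a node means the label of the edge to its parent.

Two properties will be used repeatedly. First, given the rest of the labelled tree, a label has a law proportional to $W_{k+j}\kappa_{n+j}$ for some $k\ge0$ and $n\ge1$. With $\theta=b_2/b_3<1$, Lemma 1 gives

$$\mathbb P(j\mid\text{rest})\le C\theta^j\,\mathbb P(0\mid\text{rest}),\qquad \mathbb P(0\mid\text{rest})\ge c.\tag{5.2}$$

Second, the subtree of a region with label $0$ is an independent copy of the whole tree. It describes a surface attached to the rest at a single vertex. We have

$$\mathbb E\,\#\{\text{regions of generation }2m\text{ with label }0\}\le1.\tag{5.3}$$

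Otherwise the tree would contain a supercritical Galton–Watson process, whereas it is finite.

Let $M_j$ and $sM_j$ be the weights of the subtree of a region with label $j$, without and with the factor $s$ of its parent edge. Let $f_j$ be the weight of the subtree of a cluster with label $j$, including that factor. Define $g_k$ and $e_m$ by

$$\sum_kg_kx^k=\frac1{1-\sum_jf_jx^j},\qquad \sum_me_mx^m=\frac1{1-s\sum_jM_jx^{j+1}}.$$

Listing the children of a node gives

$$M_j=\sum_kg_kW_{k+j},\qquad f_j=s\sum_{n>j}\kappa_n\,e_{n-1-j}.\tag{5.4}$$

Here $M_0=\sum_\ell Z_\ell s^\ell$ is finite, and $M_j\lesssim b_2^j$.

**Lemma 5.** *We have $e_m\lesssim y^m$ for some $y\in[b_2,b_3)$. Moreover $f_j\lesssim b_3^{-j}$ and $g_k\lesssim b_2^{-k}$. In case (ii), $\sum_jf_jb_2^j=1$ and $g_k\asymp b_2^{-k}$.*

*Proof.* Put $H(y)=s\sum_jM_jy^{-j-1}$, which is finite for $y>b_2$. If $H(b_2)\le1$, then $e_m\le b_2^m$. Otherwise $H(y)=1$ for some $y>b_2$, and the renewal theorem gives $e_m\asymp y^m$.

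In the latter case, consider trees whose root has a single child, of label $0$. Their contribution to (5.3) for generation $2$ is a positive multiple of

$$\sum_n\kappa_n\sum_{m+m'=n-2}e_me_{m'}\asymp\sum_nn^{-1/2}(y/b_3)^n.$$

This must be finite, so $y<b_3$. The bound on $f_j$ follows from (5.4).

If $\sum_jf_jb_2^j>1$, then $M_0$ would be infinite. So this sum is at most $1$, and $g_k\lesssim b_2^{-k}$.

In case (ii) we use the inversion relation (3.2). The quantity $M_j$ is the planar expectation of $\sum_\ell s^\ell N^{-1}\mathrm{tr}\,B^jA^\ell$. The loop equation for $B$ reads

$$\gamma M_{j+1}-\beta M_{j+2}-a_2(M_j-W_j)=\sum_{i<j}W_iM_{j-1-i}.$$

Summing over $j$ shows that

$$\big(\gamma y-\beta y^2-\omega_B(y)-a_2\big)\,\big(1-H(y)\big)$$

is a quadratic polynomial in $y$, with leading coefficient $-\beta$. The first factor is $a(z_1(y))-a_2$. It has order exactly $(y-b_2)^{3/2}$, because $\tilde z_A=z_B=z_A$. Thus $1-H$ has order $-3/2$, $-1/2$ or $1/2$ at $b_2$, and $H$ is not Lipschitz there.

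If $\sum_jf_jb_2^j<1$, then $\sum_kg_kb_2^k<\infty$. By (5.4) we would have $M_j\lesssim W_j$, and $H$ would be Lipschitz. So the sum equals $1$, and the renewal theorem gives $g_k\asymp b_2^{-k}$. $\square$

**Lemma 6.** *There is $\theta_1<1$ such that, uniformly in $m$,*

$$\mathbb E\,\#\{\text{regions of generation }2m\text{ and perimeter }k\}\lesssim(k+1)^{-5/2},$$

$$\mathbb E\,\#\{\text{clusters of generation }2m+1\text{ and perimeter }n\}\lesssim\theta_1^n.$$

*Both bounds gain a factor $(1-c)^m$ if we count only nodes whose strict ancestors include no region of label $0$, the root being unlabelled.*

*Proof.* The root has perimeter $k$ with probability $g_kW_k/M_0\lesssim(k+1)^{-5/2}$. Its expected number of children of perimeter $n$ is

$$\frac{s\kappa_n}{M_0}\sum_{j<n}e_{n-1-j}\sum_{k,k'}g_kg_{k'}W_{k+k'+j}\lesssim\kappa_n\sum_{j<n}e_{n-1-j}\,b_2^j.$$

This is exponentially small by Lemma 5.

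For $m\ge1$, use (5.2) to change to $0$ the label of the region of generation $2m$. Changing a label $j$ costs a factor $C\theta^j$ and lowers the perimeter of that region by $j$. Then (5.3) reduces both bounds to the case of the root.

The labels of the ancestral regions do not affect the perimeter of the node being counted. By (5.2), each is zero with conditional probability at least $c$. This gives the last assertion. $\square$

### The depth of the bulk

**Proposition 7.** *In cases (i) and (ii), the largest distance from a vertex of $D_\ell$ to the boundary, divided by $(\mathbb E|D_\ell|)^{1/4}(\log\ell)^{3/4}$, is tight.*

*Proof.* **One gasket.** Take a vertex weight $w\in[1/2,1)$. Place $S_n$ at the site $n$ and $R_n$ at the site $n-\frac12$, and put $0$ at the negative sites of $\frac12\mathbb Z$. The right-hand sides of (F2) are series in these variables with nonnegative coefficients. They are covariant under integer translations and under reflection. The limits $(R,S)$ give a constant solution.

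Let $\mathcal L$ be the linearization at this constant solution of the system (F2) divided by $\gamma$. It is a nonnegative kernel, symmetric under reflection. Its tails are uniformly exponential by Lemma 1(a). Summing it over the two types of sites gives a $2\times2$ matrix $\bar{\mathcal L}$, whose entries are bounded above and below uniformly in $w$. Let $\varrho$ be the Perron eigenvalue of $\bar{\mathcal L}$.

Put $\Delta=(R,S)(1)-(R,S)(w)\ge0$. The equation for $R$ contains the monomials $R^2$ and $RS^2$. Expanding around $(R,S)(w)$ and dropping nonnegative terms gives

$$\Delta\ge\bar{\mathcal L}\Delta+c\,(1-w+|\Delta|^2)\,(1,0).$$

Pairing with the left Perron vector yields $1-\varrho\gtrsim\sqrt{1-w}$.

Let $\varepsilon_i$ be the deficit $R-R_n$ or $S-S_n$ at the site $i$. By convexity, $\varepsilon\le\mathcal L\varepsilon$ at the sites $i\ge0$. Let $\pi$ be the right Perron vector, and put $\varphi_i=\pi_ie^{-\lambda i}$. Reflection symmetry gives $\mathcal L\varphi\le(\varrho+C\lambda^2)\varphi$. For $\lambda=c(1-w)^{1/4}$ with $c$ small, we get $\mathcal L\varphi\le\varphi$.

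Choose $C$ such that $\varepsilon\le C\varphi$ at negative sites. The bounded function $\zeta=(\varepsilon-C\varphi)_+$ satisfies $\zeta\le\mathcal L\zeta$, so it vanishes because $\varrho<1$. Hence $\varepsilon_i\lesssim e^{-\lambda i}$.

By (F1), the weight of gaskets of perimeter $k\ge1$ with an origin at distance more than $h$ from the boundary is $O(k^2b_2^ke^{-\lambda h})$. One factor $k$ accounts for the position of the root, and the other for the step at which a deficit occurs. Therefore, for the gasket with $w=1$,

$$\mathbb P\big(|G|\le n,\ \text{some vertex is at depth}>h\big)\lesssim w^{-n}k^5e^{-c(1-w)^{1/4}h}.$$

Take $1-w=\min(1/2,\,n^{-1}\log\ell)$ and sum over $n\le\ell^2$. For $k\le\ell^2$, except with probability $O(\ell^{-5})$, either $|G|>\ell^2$ or the depth of $G$ is at most

$$C\,|G|^{1/4}(\log\ell)^{3/4}+C\log\ell.\tag{5.5}$$

**One cluster.** Give the triangles of a cluster a weight $\alpha'>\alpha$, keeping the weights $W_k$ of its holes. Iterate (2.1) with $\alpha'$ in place of $\alpha$, starting from $K$. The iterates increase coefficientwise, and their limit dominates the new cluster weights $\kappa_n'$.

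For a series $P$ with nonnegative coefficients, $(LP)(x_0)\le\omega_B(x_0)P(x_0)$. So the excess $\delta_m$ of the $m$-th iterate over $K$, evaluated at $x_0$, satisfies

$$\gamma\,\delta_{m+1}\le C(\alpha'-\alpha)+\alpha'\big[(2K+\omega_B)(x_0)\,\delta_m+\delta_m^2\big].$$

By Lemma 1(b), this sequence stays bounded if $\alpha'$ is close to $\alpha$. Hence $\kappa_n'\lesssim x_0^{-n}$.

By (F3), a gasket of perimeter $k\ge1$ has a face whose cluster contains more than $t$ triangles with probability at most

$$\frac C{W_k}\sum_nb_2^{k+n}\,\kappa_n'\,(\alpha/\alpha')^t\lesssim k^{5/2}(\alpha/\alpha')^t.\tag{5.6}$$

For the clusters adjacent to the boundary of $D_\ell$, sum Lemma 6 over the generations up to $\ell$ and divide by the probability of perimeter $\ell$. With high probability, all these clusters have perimeter $O(\log\ell)$. Since $\kappa_n'/\kappa_n\le C^n$, they also all have $O(\log\ell)$ triangles with high probability.

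**Nesting.** Give level $1$ to the regions and to the $B$-disks in the holes of the boundary clusters. Give level $m+1$ to the $B$-disks in the holes of the clusters that form faces of a gasket of level $m$. Given everything outside them, the disks of a level are independent $B$-disks. Every vertex of $D_\ell$ lies in exactly one gasket.

Let $V_m$ be the total number of vertices of the disks of level $m$. By (2.2) and (3.6), the gasket contains a fraction bounded below of the expected number of vertices of a $B$-disk. Hence $\mathbb E V_m\le\theta_2^{m-1}\,\mathbb E|D_\ell|$ for some $\theta_2<1$. So there are $O(\log\ell)$ levels with high probability, and by Jensen's inequality

$$\mathbb E\sum_mV_m^{1/4}\lesssim(\mathbb E|D_\ell|)^{1/4}.$$

The expected number of disks is $O(\ell^{4/3})$. With high probability, therefore, every disk of perimeter at most $\ell^2$ satisfies (5.5), and by (5.6) its clusters have $O(\log\ell)$ triangles. The restriction on perimeters then holds by induction on the level. Indeed the regions have perimeter $O(\ell\log\ell)$, and a hole has perimeter at most three times the number of triangles of its cluster.

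To reach the boundary from a vertex, we cross at most one gasket and one cluster per level. The distance is thus at most $C(\log\ell)^{3/4}\sum_mV_m^{1/4}+C\log^2\ell$. $\square$

## 6. The tree limits

We now use the usual decomposition of a boundary into simple loops, as in [9, 10], and a law of large numbers along the branches, as in [12, 17].

Cut the surface at the vertices where its boundary touches itself. The piece containing the first boundary edge is the *root block*. It has a simple boundary of length $k$, an isolated edge counting as $k=2$. The boundary contour reads $\epsilon_1E_1\epsilon_2E_2\cdots\epsilon_kE_k$. Here the $\epsilon_i$ are the boundary sides of the block, and $E_i$ is a surface, possibly a single vertex, attached at the end of $\epsilon_i$.

Repeating this in each $E_i$ gives a plane tree $\mathfrak t$ with $\ell$ edges. A node with $k$ children carries a block of perimeter $k$. Under $\mathbb P$ this is a Galton–Watson tree with independent blocks of the same law.

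Let $\Phi$ be the generating function of its offspring law. The generating function of its number of nodes is $f(t)=\omega_A(a_2/t)/\omega_A(a_2)$, and $f=t\,\Phi(f)$. We apply Lemma 1(c).

* In case (i), $t$ is an analytic function of $f$ near $1$, with $1-t\sim c(1-f)^2$. The offspring law has mean $1$, positive variance and, by Pringsheim's theorem, an exponential moment. So $\mathfrak t$, conditioned on $\ell$ edges and rescaled by $\ell^{1/2}$, converges to a multiple of the Brownian tree [4].
* In case (ii), $\Phi(f)-f\sim c(1-f)^{3/2}$. The offspring law has mean $1$ and tail $\mathbb P(k>x)\sim c'x^{-3/2}$ [20, Thm. 8.1.6]. So $\mathfrak t$, conditioned on $\ell$ edges and rescaled by $\ell^{1/3}$, converges to a multiple of the stable tree of index $3/2$ [5].

Each node $u$ corresponds to a subsurface occupying an interval $[p_u,q_u]$ of the contour. The two ends of this interval are at the same vertex $x_u$. The map $u\mapsto p_u$ is a bijection onto the corners $\{0,\dots,\ell\}$.

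Distances add up across cut vertices. So $\Sigma_u=d(0,x_u)$ is a sum of $|u|$ distances, one in the block of each strict ancestor of $u$, where $|u|$ is the generation. Let $\Lambda$ be the largest distance from the root vertex of a block to one of its boundary vertices, and $\Lambda_{\max}$ its maximum over all blocks. If $o$ is the last common ancestor of $u$ and $v$, then

$$\big|d(x_u,x_v)-(\Sigma_u+\Sigma_v-2\Sigma_o)\big|\le2\Lambda_{\max}.\tag{6.1}$$

Since the mean offspring is $1$, we can define a random variable $X$ by

$$\mathbb P^*(X\in\cdot)=\mathbb E\sum_{|u|=1}\mathbf 1\{\Sigma_u\in\cdot\}.$$

By independence of the blocks, we have the *many-to-one formula*: the expected number of nodes of generation $n$ whose $n$ increments lie in a given set equals the probability of that set for $n$ independent copies of $X$.

**Lemma 8.** *In case (ii), $\mathbb P(\Lambda>x)\lesssim x^{-3}$ and $\mathbb P^*(X>x)\asymp x^{-1}$ for $x\ge1$.*

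*Proof.* **Upper bounds.** Return to the tree of regions and clusters. Define the *width* of a cluster as its perimeter, and that of a region as the $d_G$-diameter of its boundary. By (4.2), a region of perimeter $k$ has width larger than $x$ with probability $O(k^2/x^4)$.

The surface hanging from a region of label $0$ meets the root block in at most its point of attachment. So any boundary vertex of the root block is reached from the root through a line of nodes containing no such region. Its distance from the root is at most the sum of their widths. If $\Lambda>2x$, one of these nodes, of generation $n$ say, has width larger than $x/(n+1)^2$. Now

$$\sum_k(k+1)^{-5/2}\min(1,k^2/x^4)\lesssim x^{-3}.$$

By Lemma 6 we obtain

$$\mathbb P(\Lambda>2x)\lesssim\sum_n(1-c)^{n/2}(n+1)^6x^{-3}\lesssim x^{-3}.$$

With $k$ the perimeter of the root block, it follows that

$$\mathbb P^*(X>x)\le\mathbb E[k;\Lambda>x]\le x^2\,\mathbb P(\Lambda>x)+\mathbb E[k;k>x^2]\lesssim x^{-1}.$$

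**Lower bound.** Mark a corner of the surface that belongs to the root region. Suppose that this region has perimeter $k$, and that the marked corner sits at position $i$ on its boundary. By Lemma 5, the total mass of such marked configurations is

$$g_ig_{k-i}W_k/M_0\asymp k^{-5/2}.\tag{6.2}$$

Fix a large $k$ and $k/4\le i\le k/2$, and normalize this mass to a probability.

The root region is then a $B$-disk. Its nonempty stretches form an independent renewal process, with step law proportional to $f_jb_2^j$, conditioned to visit $i$ and $k$. The extra conditioning at $i$ changes probabilities by a bounded factor. The part of the surface beyond a stretch meets the region only along that stretch. Hence $d\ge\tilde d$ on the gasket, with $\tilde d$ as in Lemma 4. By Lemmas 3 and 4 there is $c>0$ such that, with probability at least $3/4$, the marked corner is at distance at least $c\sqrt k$ from the root.

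We next bound the generation in $\mathfrak t$ of the marked corner. It is at most the number of pairs of corners, one weakly before and one weakly after the marked corner, that lie at the same vertex. The two corners of such a pair belong to the same region. This must be the root region, because the corners of any other region lie between two consecutive corners of the root region.

The $B$-disks in which positions $p\le q$ are at the same vertex have weight $W_{q-p}W_{k-q+p}$. The expected number of pairs is therefore

$$\sum_{0\le p\le i\le q\le k}\frac{g_p\,g_{i-p}\,g_{q-i}\,g_{k-q}}{g_i\,g_{k-i}}\,\frac{W_{q-p}W_{k-q+p}}{W_k}\lesssim\sum_{m=0}^k\big(1+\min(m,k-m)\big)\frac{W_mW_{k-m}}{W_k}\lesssim1.$$

So for some constant $n_0$, the generation is at most $n_0$ with probability at least $3/4$.

Both events hold with probability at least $1/2$. Summing (6.2) over $i$ and over $k\ge Cx^2$ gives

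$$\mathbb E\,\#\{u:\ |u|\le n_0,\ \Sigma_u>x\}\gtrsim\sum_{k\ge Cx^2}k^{-3/2}\gtrsim x^{-1}.$$

By the many-to-one formula, the left side is at most $n_0^2\,\mathbb P^*(X>x/n_0)$. $\square$

**Proof of the Theorem in case (ii).** Put $h=\ell^{1/3}$ and $L_\ell=\mathbb E^*\min(X,h)$. Lemma 8 gives $L_\ell\asymp\log\ell$.

By the cycle lemma, the blocks of $D_\ell$ are distributed, up to order, as $\ell+1$ independent blocks conditioned to have total perimeter $\ell$. By the local limit theorem, each half of this sequence has a bounded density with respect to independent blocks. Lemma 8 then shows that $\Lambda_{\max}>\Gamma h$ with probability $O(\Gamma^{-3})$. The height of $\mathfrak t$, divided by $h$, is also tight.

Fix a large $\Gamma$ and truncate every increment at $\Gamma h$. By Lemma 8, the truncated increments have mean $L_\ell+O(\log\Gamma)$ and second moment $O(\Gamma h)$. Let $U$ be a centered sum of $n\le\Gamma h$ independent truncated increments, divided by $\Gamma h$. Its summands are bounded by $1$ and its variance is $O(1)$. Hence $\mathbb E^*e^{tU}\le\exp(Ce^{|t|})$. Taking $t=\pm\frac12\log\log\ell$ gives, for every $\varepsilon>0$,

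$$\mathbb P^*\big(\Gamma h\,|U|>\varepsilon h\log\ell\big)\le2\exp\Big(C\sqrt{\log\ell}-\frac{\varepsilon}{2\Gamma}\log\ell\,\log\log\ell\Big).$$

This decays faster than every power of $\ell$. By the many-to-one formula, it survives a union bound over all nodes of generation at most $\Gamma h$, and also the conditioning on the perimeter. Letting first $\ell$ and then $\Gamma$ tend to infinity, we obtain

$$\frac1{hL_\ell}\max_u\big|\Sigma_u-L_\ell|u|\big|\longrightarrow0\quad\text{in probability}.$$

By (6.1), the map $u\mapsto x_u$ from $(\mathfrak t,\,d_{\mathfrak t}/h)$ onto $(\partial D_\ell,\,d/(hL_\ell))$ has distortion tending to $0$. The boundary therefore converges to the stable tree, with $\lambda_\ell$ a constant multiple of $hL_\ell$.

By Proposition 7 and (3.6), every vertex lies within a distance of order $\ell^{1/3}(\log\ell)^{3/4}$ of the boundary. This is $o(\lambda_\ell)$, so the whole surface has the same limit. $\square$

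**Proof of the Theorem in case (i).** A distance between boundary vertices of a block is at most its perimeter. So $X$ has an exponential moment, and $\Lambda_{\max}=O(\log\ell)$ with high probability. Also $L_\infty=\mathbb E^*X$ is positive.

For $n\le\Gamma\sqrt\ell$, a sum of $n$ copies of $X$ deviates from $nL_\infty$ by more than $\ell^{1/3}$ with probability $O(e^{-c\ell^{1/6}})$. The same union bound gives $\max_u|\Sigma_u-L_\infty|u||=o(\sqrt\ell)$ in probability. By (6.1) the boundary converges to a multiple of the Brownian tree. By Proposition 7 the depth of the bulk is at most of order $\ell^{1/4}(\log\ell)^{3/4}$, which is negligible. $\square$

## 7. Conclusion

The boundary transition of [1] has a precise geometric content. On one side the boundary remains a closed curve at large scales, and on the other the whole disk degenerates into a Brownian tree. On the line itself, the pieces of two-dimensional surface that survive have diameter of order $\ell^{1/3}$. They are smaller than the whole by only a logarithm, and this is enough for the limit to be a tree of dimension $3$.

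Some questions are not settled here. We have bounded $\lambda_\ell/(\ell^{1/3}\log\ell)$ above and below, but have not shown that it converges. We have not shown that the limit in case (iii) is unique; we expect it to be the boundary of the Brownian disk. Both points call for a comparison of $d$ and $d_G$ sharper than Lemma 4. At the point $\mathsf T$ neither spin is regular, and our estimates do not apply. Finally, [1] predicts a similar line in the dilute Potts model for the other values $Q\le4$. The decompositions of sections 2 and 5 make sense there, but we have established the required asymptotics only for $Q=1$.
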